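# How Far Below 2? Tight Large-Market Ratios for Fixed Incentives in k-Level Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the k-level incentivizing system of Zhou, Wei, Wang and Yang, a platform spends one budget on unit-value tasks at k levels of difficulty. They show that one fixed incentive per level loses at most a factor 2 against paying each user her cost, and that 2 is tight for every k. We determine how far this factor can be improved in terms of θ, the largest share of the optimal tasks held by one level. We work with known costs in large markets, where k is fixed and the optimum grows. The worst-case ratio equals e/(e−1) if and only if θ ≤ (e−2)/(e−1) ≈ 0.418. For every larger θ, we give explicit upper and lower curves for the ratio, and each is attained by suitable shares of the other levels. For k equal shares, the ratio is 2 when k = 1, is 1+e^{−1/2} when k = 2, and is exactly e/(e−1) for every k ≥ 3. The upper bounds use couplings with a constant sum. The matching instances respect the order of difficulty.

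**Index Terms**—Incentivizing mechanism, budget feasibility, posted price, lower bound, joint mixability

## 1 Introduction

A bike-sharing platform that pays riders to reposition bikes would like to announce a single reward for each kind of task. Zhou et al. [1] model this with k levels of difficulty and one budget. They compare OPT-VAR, which pays each user exactly her cost, with OPT-FIX, which uses one incentive per level. Their Theorem 2 gives a budget assignment with ratio 2, and their Theorem 3 shows that no smaller constant works for all k-level systems.

In that counterexample, one level holds nearly all the tasks. It therefore leaves open what happens when several levels matter. A natural target is e/(e−1) ≈ 1.582, the optimal ratio of truthful mechanisms in large markets [3]. The mechanisms of [3], [4] reach it by rounding fractional allocations or by using price lotteries.

Many small levels can imitate a lottery. A standard convexification argument leaves one level fractional, and so yields a fraction 1−1/e−O(θ) of the optimum. This suggests that the target is approached only as the levels become small. We show that it is reached exactly, and that three levels are enough.

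The contributions are as follows. All ratios are for large markets with known costs.

- We prove that the ratio is e/(e−1) exactly when no level holds more than a share (e−2)/(e−1) of the tasks of OPT-VAR.
- For every value of the largest share, we find the smallest and the largest worst-case ratio over the remaining shares. We obtain the exact ratio for every two-level share vector, and for every vector whose second share is at most e/(3e+1) ≈ 0.297.
- We construct matching instances that satisfy the order of difficulty of [1]. The upper bounds need no order, and hold in finite markets with an additive loss of k tasks.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates the curves, and Section 7 concludes.

## 2 Related Works

### 2.1 Incentivizing Mechanisms

In [2], Singer introduces budget-feasible mechanisms and obtains the factor 2 for identical tasks. In [1], the comparison of fixed and varied incentives is extended to k levels, with the same factor. Learning posted prices online is studied in [7], [8], [10]. Our results concern the fixed-price benchmark itself.

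In [3], Anari, Goel and Nikzad prove that 1−1/e is the optimal guarantee for additive utilities in large markets. The cost curve $(1-s/(eq))_+$ used below is their hard distribution in quantile form, so the lower bound e/(e−1) is theirs. In [9], Balkanski and Hartline convexify payment curves by randomizing between two prices. In [4], Rubinstein and Zhao use lotteries over two prices to obtain instance-wise guarantees. These works do not restrict each of a given set of groups to one deterministic price. The threshold and the curves below describe the cost of that restriction.

### 2.2 Joint Mixability

Distributions are *jointly mixable* if they have a coupling whose sum is constant. In [6], B. Wang and R. Wang settle this question for identical monotone densities. In [5], they allow different marginals. The following is the only outside result that our proofs need.

**Theorem A** ([5]). *For $i=1,\dots,r$, let $\nu_i$ have a nonincreasing density on its bounded support $[a_i,b_i]$, and let $\mu_i$ be its mean. Put $\ell=\max_i(b_i-a_i)$. If*

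$$\sum_i a_i+\ell\le\sum_i\mu_i\le\sum_i b_i-\ell,$$

*then there are random variables $X_i\sim\nu_i$ with $\sum_iX_i=\sum_i\mu_i$ almost surely.*

## 3 Preliminary

### 3.1 Motivation

Take two identical levels, each with $n$ users of cost 0 and $n$ users of cost 1. With budget $2n$, varied incentives complete $4n$ tasks. Fixed incentives with an equal split of the budget complete only $2n$. Giving the whole budget to one level completes $2n$ tasks there and $n$ free tasks at the other.

Thus a good assignment may have to treat similar levels differently. The analysis of [1] takes half of the optimal tasks at every level. We let one level take more while another takes fewer, keeping the total constant.

### 3.2 System Model

**Definition 1.** *k-level system.* There is a budget $B$, and level $i$ has users with costs $0\le C_1^{(i)}\le C_2^{(i)}\le\cdots$. We set $C_0^{(i)}=0$. The system is *ordered* if $C_j^{(i)}<C_j^{(i+1)}$ for all $i<k$ and $j\ge1$, as in [1].

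**Definition 2.** *OPT-VAR.* This is the largest number $l^*$ of users whose costs sum to at most $B$. Fix an optimal solution that takes the first $l_i^*$ users of each level $i$. The *share* of level $i$ is $l_i^*/l^*$.

**Definition 3.** *OPT-FIX.* This is the utility of fixed incentives under the best budget assignment:

$$\text{OPT-FIX}=\max\Big\{\sum_i q_i:\ \sum_i q_iC^{(i)}_{q_i}\le B\Big\},$$

where each $q_i$ is an integer between 0 and the number of users of level $i$.

**Definition 4.** *Large-market ratio.* Let $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ satisfy $\theta_1\ge\dots\ge\theta_k>0$ and $\sum_i\theta_i=1$. Then $\rho(\boldsymbol\theta)$ is the supremum of $\limsup \text{OPT-VAR}/\text{OPT-FIX}$ over sequences of ordered k-level systems with $l^*\to\infty$ and shares tending to $\boldsymbol\theta$.

### 3.3 The Two Curves

The two breakpoints are

$$\theta_A=\frac{e-2}{e-1}\approx0.418,\qquad \theta_B=\frac{2e+1}{3e+1}\approx0.703 .$$

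Outside them, the curves coincide:

$$\rho_-(\theta)=\rho_+(\theta)=\begin{cases}\dfrac{e}{e-1},&\theta\le\theta_A,\\[2mm] \dfrac{2}{1+(1-\theta)(1-1/e)},&\theta\ge\theta_B.\end{cases}\tag{1}$$

Between them, the curves are parametric. For $0\le y\le1$, put

$$u=e^{-y},\quad P=1-y,\quad G=\frac{y}{1-e^{-y}},\quad t=G'(y),\quad \sigma=G-2t,$$

where $G=1$ and $t=1/2$ at $y=0$. On the triangle $0\le y\le 1$, $0\le p\le P/2$, define

$$L(y,p)=1+\sigma/e+t\,(e^{-y-p}+e^{p-1}).\tag{2}$$

Each side of the triangle defines one piece of a curve.

| Side | Share $\theta$ | Range of $\theta$ | Definition |
|---|---|---|---|
| I: $p=0$ | $1-(t+\sigma)/L$ | $[\theta_A,\theta_B]$ | $\rho_-(\theta)=L$ |
| II: $p=P/2$ | $(1-\sigma/L)/2$ | $[\theta_A,1/2]$ | $\rho_+(\theta)=L$ |
| III: $y=0$ | $1-(p+e^{-p}/2)/L$ | $[1/2,\theta_B]$ | $\rho_+(\theta)=L$ |

**Lemma 1.** *For $0\le y\le1$,*

$$uG+t(1-u)=t+tu+\sigma u=1,\tag{3}$$

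$$0\le\sigma<\tfrac12\le t,\qquad \sigma'>0,\qquad 2\sigma u\le t(1-u).\tag{4}$$

*On sides I and II, $L$ is strictly decreasing in $y$. On each side, $\theta$ is strictly monotone and covers the stated range.*

*Proof.* Differentiating $(1-u)G=y$ gives (3).

The partial fraction expansion of $\coth$ gives $G=1+y/2+\sum_{n\ge1}2y^2/(y^2+c_n)$ with $c_n=4\pi^2n^2$. Hence

$$t'=G''=\sum_{n\ge1}\frac{4c_n(c_n-3y^2)}{(c_n+y^2)^3}.$$

The $n$-th term lies between $(4/c_n)(1-3/c_n)^2\ge 3/c_n$ and $4/c_n$. Since $\sum_n4/c_n=1/6$, we get $1/8\le t'\le1/6$.

It follows that $1/2\le t\le1/2+y/6$, and that $\sigma'=t-2t'$ lies in $[1/6,\,1/4+y/6]$. As $\sigma(0)=0$, we obtain $0\le\sigma\le y/4+y^2/12\le 1/3$. Thus $2\sigma\le(e^y-1)/2\le t(e^y-1)$, which proves (4).

Write $\bar L(y)=L(y,P/2)$ and $\eta=e^{-(1+y)/2}-e^{-1}$. Differentiation gives

$$\frac{d}{dy}L(y,0)=(t-t')(e^{-1}-u),\qquad \bar L'=-\eta\,\sigma'.\tag{5}$$

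Both are negative for $y<1$. Since $\sigma$ and $t+\sigma$ increase, $\theta$ strictly decreases on sides I and II.

On side III, $\theta/(1-\theta)=f(1-p)/f(p)$ for the increasing function $f(x)=x+e^{-x}/2$. The endpoints follow by substitution, using $L(1,0)=G(1)=e/(e-1)$ and $t(1)/G(1)=\theta_A$. □

**Theorem 1.** *For every share vector,*

$$\rho_-(\theta_1)\le\rho(\boldsymbol\theta)\le\rho_+(\theta_1).$$

*Moreover:*

1. *$\rho(\boldsymbol\theta)=e/(e-1)$ if and only if $\theta_1\le\theta_A$.*
2. *$\rho(\boldsymbol\theta)=\rho_-(\theta_1)$ whenever $\theta_2\le e/(3e+1)$.*
3. *$\rho(\boldsymbol\theta)=\rho_+(\theta_1)$ whenever $k=2$, or $k=3$ and $\theta_1=\theta_2$.*
4. *Every finite system with $l^*\ge1$ and largest share $\theta$, ordered or not, satisfies $\text{OPT-FIX}\ge\text{OPT-VAR}/\rho_+(\theta)-k$.*

Both curves are therefore attained at every $\theta\in(\theta_A,\theta_B)$. The vector $(\theta,\frac{1-\theta}2,\frac{1-\theta}2)$ attains $\rho_-$. The vector $(\theta,\theta,1-2\theta)$ attains $\rho_+$ for $\theta<1/2$, and $(\theta,1-\theta)$ attains it for $\theta\ge1/2$.

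## 4 Mechanism and Analysis

We draw the numbers of tasks at random so that their sum is constant and the expected payment is within the budget. Some outcome is then a feasible deterministic assignment with the full utility.

**Definition 5.** A random variable $Q$ is *$s$-admissible* if $0\le Q\le s$ and

$$E\big[Q\,\mathbf 1\{Q>x\}\big]\le s-x\qquad\text{for all }0\le x\le s.$$

A vector $\mathbf s$ is *achievable* if there are $s_i$-admissible variables $Q_i$ with $\sum_iQ_i=1$ almost surely.

If $Q$ is $s$-admissible, then $\lambda Q$ is $s'$-admissible for all $\lambda\ge0$ and $s'\ge\lambda s$. So achievability is preserved when a coordinate is *enlarged*, or *split* into several coordinates with the same sum.

**Lemma 2.** *If $\mathbf s$ is achievable and $l_i^*\ge ns_i$ for all $i$, where $n>0$ is real, then $\text{OPT-FIX}\ge n-k$.*

*Proof.* The variable $X_i=nQ_i$ is $l_i^*$-admissible. Therefore

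$$E\big[X_iC^{(i)}_{\lceil X_i\rceil}\big]=\sum_{j=0}^{l_i^*-1}\big(C^{(i)}_{j+1}-C^{(i)}_j\big)E\big[X_i\mathbf 1\{X_i>j\}\big]\le\sum_{j=0}^{l_i^*-1}\big(C^{(i)}_{j+1}-C^{(i)}_j\big)(l_i^*-j)=\sum_{j=1}^{l_i^*}C_j^{(i)}.$$

The right sides sum to at most $B$. Hence some outcome has $\sum_iX_i=n$ and $\sum_iX_iC^{(i)}_{\lceil X_i\rceil}\le B$. Take $q_i=\lfloor X_i\rfloor$. □

**Lemma 3.** *Let $Q$ take values in $[a,b]$, where $a>0$. If its law dominates the measure $dx/x$ on $[a,b]$, then $Q$ is $(a+EQ)$-admissible.*

*Proof.* For $x\in[a,b]$, we have $E[Q\mathbf 1\{Q\le x\}]\ge x-a$. Thus $E[Q\mathbf 1\{Q>x\}]\le a+EQ-x$. Taking $x=b$ shows that $b\le a+EQ$. The cases $x<a$ and $x>b$ are immediate. □

In particular, a variable with density $1/x$ on $[s/e,s]$ is $s$-admissible.

**Lemma 4.** *Let $0<y\le1$, and let $m_1,\dots,m_r\in(0,t]$ sum to $G$. There are variables $Q_i$ with density $1/(yx)$ on $[um_i,m_i]$ such that $\sum_iQ_i=1$ almost surely.*

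*Proof.* The means sum to $G(1-u)/y=1$, and every support has length at most $t(1-u)$. By (3), $uG+t(1-u)=1$ and $G-t(1-u)=t+tu+\sigma\ge1$. Apply Theorem A. □

Lemma 4 handles sizes up to $t$. For a larger level, we add a phase in which it absorbs whatever the other levels leave. For $0\le z\le P$, set

$$F_2(z)=\min\{z/2,p\},\qquad F_1(z)=z-F_2(z),$$

and for $i=1,2$ define

$$h_i(z)=1-tu\,e^{-F_i(z)}-\sigma u\,e^{-z},\qquad N_i(y,p)=t+\int_0^PF_i'(z)h_i(z)\,dz.\tag{6}$$

By (3), $h_i(z)\ge h_i(0)=t$. The functions $N_i$ are continuous on the triangle.

**Lemma 5.** *At every point of the triangle, $(N_1,N_2,\sigma)$ is achievable, and its coordinates sum to $L(y,p)$. If $p=0$, then $N_2=t$, and the last two coordinates can be replaced by any numbers in $(0,t]$ with sum $t+\sigma$.*

*Proof.* Use the following two phases.

- With probability $y$, draw $(Q_1,Q_2,Q_3)$ from Lemma 4 with sizes $(t,t,\sigma)$.
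- With probability $P$, draw $z$ uniformly from $[0,P]$. Choose a *leader* $i\in\{1,2\}$ with probability $F_i'(z)$, and call the other level $j$ the *follower*. Set
$$Q_i=h_i(z),\qquad Q_j=tu\,e^{-F_i(z)},\qquad Q_3=\sigma u\,e^{-z}.$$

The sum is 1 in both phases. If $\sigma>0$, the variable $Q_3$ has density $1/x$ on $[\sigma/e,\sigma]$. If $\sigma=0$, it is zero. In either case it is $\sigma$-admissible.

Put $a_1=tu\,e^{-p}$ and $a_2=tu\,e^{-(P-p)}=te^{p-1}$. The law of $Q_i$, for $i\in\{1,2\}$, has three parts, some of which may be empty. As a follower, level $i$ receives the measure $dx/x$ on $[a_i,tu]$. The first phase gives it $dx/x$ on $[tu,t]$.

As a leader, level $i$ covers an interval starting at $t$. Wherever it can lead, $r=F_i'(z)$ equals $1/2$ or $1$, and (4) gives

$$0<h_i'(z)\le r\,tu+\sigma u\le r\,t\le r\,h_i(z).$$

The density $r/h_i'$ of this part is therefore at least $1/h_i$.

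By Lemma 3, $Q_i$ is admissible for the size

$$a_i+EQ_i=a_i+(t-a_i)+\int_0^PF_i'h_i\,dz=N_i.$$

Also $\sigma=\sigma/e+EQ_3$. The three sizes thus sum to $1+a_1+a_2+\sigma/e=L(y,p)$.

Finally, let $p=0$, and let $m_j\in(0,t]$ sum to $t+\sigma$. In the first phase, apply Lemma 4 to $t$ and the $m_j$. In the second, set $Q_j=m_ju\,e^{-z}$ and $Q_1=h_1(z)$. The law of $Q_1$ is unchanged, and each $Q_j$ has density $1/x$ on $[m_j/e,m_j]$. □

On side II, the first two sizes both equal $\bar N(y)=(\bar L-\sigma)/2$. By (5), $\bar N'=-(1+\eta)\sigma'/2<0$. The next lemma compares other points of the triangle with this side.

**Lemma 6.** *If $y\ge y_0$ and $N_1(y,p)=\bar N(y_0)$, then $L(y,p)\le\bar L(y_0)$.*

*Proof.* Decreasing $p$ does not decrease $F_1'$ or $h_1$ at any point. Since $h_1\ge t$ and $\int_0^PF_1'=P-p$, we have

$$N_1(y,p)-N_1(y,\tilde p)\ge t(\tilde p-p)\qquad\text{for }p\le \tilde p.\tag{7}$$

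Evaluate all parameters at $y$, and put $\delta=P/2-p$ and $a=te^{-(1+y)/2}$. By (7), $\bar N(y_0)-\bar N(y)\ge t\delta$.

Along side II, $d\bar L/d\bar N=2\eta/(1+\eta)$, and this slope decreases in $y$. We have $\eta<1/4$ and $\eta=(a/t)(1-e^{-P/2})\ge 3aP/(8t)$. So the slope is at least $3aP/(5t)$ throughout $[y_0,y]$, and

$$\bar L(y_0)-\bar L(y)\ge\tfrac35aP\delta.$$

On the other hand, $0\le\delta\le P/2\le1/2$, so (2) gives

$$L(y,p)-\bar L(y)=2a(\cosh\delta-1)\le\tfrac65a\delta^2\le\tfrac35aP\delta.$$

The two inequalities prove the lemma. □

**Theorem 2.** *For every share vector, $\rho_+(\theta_1)\boldsymbol\theta$ is achievable. If $\theta_2\le e/(3e+1)$, then $\rho_-(\theta_1)\boldsymbol\theta$ is achievable.*

*Proof.* Let $\mathbf s=\rho_+(\theta_1)\boldsymbol\theta$. There are four cases.

*1) $\theta_1\le\theta_A$.* The coordinates sum to $G(1)$ and are at most $t(1)$. Apply Lemma 4 with $y=1$, and then Lemma 3.

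*2) $\theta_1\ge\theta_B$.* Put $M=\sum_{j\ge2}s_j$. By (1), $M\le1/2$ and $s_1=2-2M+M/e$. Let $\Lambda$ have density $1/x$ on $[1/e,1]$. Set $Q_j=s_j\Lambda$ for $j\ge2$, and $Q_1=1-M\Lambda$.

If $M>0$, then $Q_1$ has density $1/(1-x)\ge1/x$ on $[1-M,1-M/e]$. If $M=0$, it is constant. In both cases Lemma 3 applies, with size $(1-M)+EQ_1=s_1$.

*3) $1/2\le\theta_1<\theta_B$.* On side III, we have $\sigma=0$, and (6) gives

$$N_i=p_i+e^{-p_i}/2,\qquad\text{where }p_1=1-p,\ p_2=p.\tag{8}$$

At the point with share $\theta_1$, this means $N_1=s_1$ and $N_2=\sum_{j\ge2}s_j$. Apply Lemma 5 and split the second coordinate.

*4) $\theta_A<\theta_1<1/2$.* Choose $y_0\in(0,1)$ on side II with share $\theta_1$. Then $s_1=\bar N(y_0)$ and $\sum_js_j=\bar L(y_0)$.

By (7), $N_1(y_0,0)>s_1$, while $N_1(1,0)=\bar N(1)<s_1$. Let $y_1$ be the first $y>y_0$ with $N_1(y,0)=s_1$. For $y\in[y_0,y_1]$,

$$N_1(y,P/2)\le s_1\le N_1(y,0).$$

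By (7), there is a unique $p(y)$ with $N_1(y,p(y))=s_1$. This function is continuous because its graph is compact. Along this path, Lemma 6 gives

$$N_2+\sigma\le\sum_{j\ge2}s_j.\tag{9}$$

The path starts with $N_2=s_1\ge s_2$, and ends with $p=0$ and $N_2=t$.

Suppose that $N_2=s_2$ at some point. Then $\sigma\le\sum_{j\ge3}s_j$ there by (9). Apply Lemma 5, then enlarge and split the third coordinate.

Otherwise, $s_2<t$ at $y_1$. By (9), we can shrink $s_2,\dots,s_k$ proportionally to total $t+\sigma$. Apply the last part of Lemma 5, and then enlarge these coordinates again.

For the second assertion, only $\theta_A<\theta_1<\theta_B$ remains. Take the point of side I with share $\theta_1$, and put $\mathbf s=L(y,0)\boldsymbol\theta$. Then $s_1=N_1$, and the other coordinates sum to $t+\sigma$. Since $L(y,0)\le L(0,0)=(3e+1)/(2e)$, each of them is at most $1/2\le t$. Lemma 5 applies. □

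## 5 Tight Instances

We describe instances by payment curves. The value $R_i(q)$ is the total payment for a mass $q$ of users at level $i$, so $R_i(q)/q$ is the cost of the marginal user.

**Definition 6.** A vector with $s_1\ge\dots\ge s_k>0$ is *hard* if there are $\beta>0$ and functions $R_i:[0,s_i]\to[0,\infty)$ with $R_i(0)=0$ such that:

- (H1) $R_i(q)/q$ is nondecreasing on $(0,s_i]$.
- (H2) $\sum_i\int_0^{s_i}R_i(q)\,dq/q\le\beta$.
- (H3) $\sum_iq_i>1$ implies $\sum_iR_i(q_i)>\beta$.

The curves need not be ordered, because the next lemma sorts them.

**Lemma 7.** *If $\lambda\boldsymbol\theta$ is hard, then $\rho(\boldsymbol\theta)\ge\lambda$.*

*Proof.* Put $\mathbf s=\lambda\boldsymbol\theta$ and $c_i(q)=R_i(q)/q$. For a large integer $n$, give level $i$ a total of $n_i=\lfloor ns_i\rfloor-1$ *real* users, with costs $c_i(j/n)$ for $1\le j\le n_i$. Set $B=n\beta$. Pad all lists to a common length with users of cost $B+1$.

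By (H1) and (H2), the real users cost at most $B$ in total. Hence $l_i^*=n_i$. Taking $q\le n_i$ users of level $i$ at a fixed incentive costs $nR_i(q/n)$. So (H3) gives $\text{OPT-FIX}\le n$.

To impose the order, replace two adjacent lists $X,Y$ by their rankwise minimum and maximum. Both new lists are sorted, and the multiset of costs is unchanged. The numbers $n_i$ are also unchanged, since $n_1\ge\dots\ge n_k$.

This step does not increase OPT-FIX. Suppose that a solution takes $q$ users from the minimum list and $q'$ from the maximum list, and say $X_q\le Y_q$. Then taking $q$ users from $X$ and $q'$ from $Y$ costs no more.

Applying these steps in the pattern of bubble sort orders the levels weakly at every rank. Now add $i\epsilon$ to every cost at level $i$, and add $k\epsilon\sum_in_i$ to the budget. For small $\epsilon>0$, OPT-VAR still takes exactly the real users, and the finitely many infeasible vectors $(q_i)$ stay infeasible.

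The resulting system is ordered, its shares tend to $\boldsymbol\theta$, and $l^*/n\to\lambda$. □

All costs are now positive, so further padding also meets the assumption of sufficient participants in [1].

We will use the following integral repeatedly:

$$\int_0^s\frac{(q-a)_+}{q}\,dq=s-a-a\ln\frac sa\qquad(0<a\le s).\tag{10}$$

For $a=s/e$, it equals $s(1-2/e)$.

**Theorem 3.** *For every share vector, $\rho_-(\theta_1)\boldsymbol\theta$ is hard. If $k=2$, or if $k=3$ and $\theta_1=\theta_2$, then $\rho_+(\theta_1)\boldsymbol\theta$ is hard.*

*Proof.* Four constructions cover all cases. In each, $\mathbf s$ denotes the vector claimed to be hard.

*1) $\theta_1\le\theta_A$.* This is the instance of [3]. Let $R_i(q)=(q-s_i/e)_+$ and $\beta=(e-2)/(e-1)$. Condition (H1) is clear, and (10) gives (H2). Condition (H3) follows from $\sum_iR_i(q_i)\ge\sum_iq_i-1/(e-1)$.

*2) $\theta_1\ge\theta_B$.* Again put $M=\sum_{j\ge2}s_j$, so that $s_1=2-2M+M/e$. Define

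$$R_1(q)=q\,\mathbf 1\{q>1-M\},\qquad R_j(q)=(q-s_j/e)_+\ \ (j\ge2),\qquad\beta=1-M/e.$$

Condition (H1) is clear. The integrals sum to $s_1-(1-M)+M(1-2/e)=\beta$. If $\sum_iq_i>1$, then $q_1>1-M$, so the payment is at least $\sum_iq_i-M/e>\beta$.

*3) Side III, with $k=2$.* The sizes are $s_i=N_i\ge1/2$, given by (8). For $\{i,j\}=\{1,2\}$, put $a_i=e^{-p_j}/2$, so that $s_i=p_i+a_j$. Let $\beta=1$ and

$$R_i(q)=\begin{cases}(q-a_i)_+/(1-a_i),&q\le1/2,\\ q/(1-a_j),&q>1/2.\end{cases}$$

On the first piece, $R_i(q)/q$ is nondecreasing and at most 1. On the second, it is a constant greater than 1. This proves (H1).

By (10), the upper piece of level $i$ and the lower piece of level $j$ together contribute

$$\frac{(s_i-\frac12)+(\frac12-a_j-a_jp_i)}{1-a_j}=p_i$$

to the sum in (H2). The total is $p_1+p_2=1$.

If $q_1+q_2>1$, then some $q_i$ exceeds $1/2$. If $q_j\le1/2$, the payment is at least $(q_i+q_j-a_j)/(1-a_j)>1$. Otherwise it is at least $q_i+q_j>1$. This proves (H3).

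*4) Sides I and II, with $0<y<1$.* Call the first $d$ levels *large*, and let $M$ be the total size of the others.

- On side I, the shares after the first are arbitrary. Take $d=1$, $M=t+\sigma$ and $a=tu$.
- On side II, the vector is $(\bar N,\bar N,\sigma)$. Take $d=2$, $M=\sigma$ and $a=te^{-(1+y)/2}$.

In both cases, the large levels have size at least $t$, we have $a\le tu$, and

$$dt+M=G,\qquad d\ln\frac ta=d-1+y,\qquad\sum_is_i=1+da+\frac Me.\tag{11}$$

Put $w=t(1-u)$ and $\beta=1-(d-1)a-M/e$. Define

$$R_i(q)=\begin{cases}(q-a)_++a\min\{1,(q-tu)_+/w\},&i\le d,\\ (q-s_i/e)_++a\,(q-s_iu)_+/w,&i>d.\end{cases}$$

We call the second summand the *ramp*.

For (H1), each function $(q-b)_+/q$ with $b\ge0$ is nondecreasing. For a large level, $R_i$ is continuous, is a positive combination of such terms $(q-b)_+$ on $[0,t]$, and equals $q$ for $q\ge t$.

For (H2), note that (3) gives $1-u-uy=t(1-u)^2$. By (10), for any $m>0$,

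$$\int_0^m\frac{(q-mu)_+}{wq}\,dq=m(1-u).$$

Apply this with $m=t$ for the large levels and $m=s_i$ for the others. Over these ranges, the ramps contribute $aG(1-u)=ay$. Each large level also contributes $t-a-a\ln(t/a)$ from its first summand on $[0,t]$, and $s_i-t$ from the range $[t,s_i]$. By (11), the total is

$$\sum_{i\le d}s_i-da-da\ln\frac ta+M\Big(1-\frac2e\Big)+ay=\beta .$$

For (H3), let $\sum_iq_i>1$. If some large level has $q_i\ge t$, its ramp equals $a$. Otherwise the ramps sum to at least $a(\sum_iq_i-uG)/w$, which is at least $a$ by (3). In both cases,

$$\sum_iR_i(q_i)\ge\sum_iq_i-da-M/e+a>\beta .$$

This completes all four constructions. □

*Proof of Theorem 1.* Suppose that $\lambda\boldsymbol\theta$ is achievable. Along any sequence in Definition 4, Lemma 2 applies with

$$n=\min_i\frac{l_i^*}{\lambda\theta_i}=(1-o(1))\frac{l^*}{\lambda}.$$

Hence $\rho(\boldsymbol\theta)\le\lambda$, and Theorem 2 gives the upper bounds. Theorem 3 and Lemma 7 give the lower bounds. This proves the main inequality and parts 2 and 3.

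By Lemma 1 and (1), $\rho_-(\theta)>e/(e-1)$ for every $\theta>\theta_A$. This proves part 1.

For part 4, discard the levels with $l_i^*=0$ and sort the rest by share. Apply Theorem 2 and Lemma 2 to the exact shares. □

## 6 Numerical Evaluation

Table 1 evaluates the formulas of Section 3.3. The bound of [1] is 2 in every column.

| Largest share $\theta$ | $\le\theta_A$ | 0.45 | 0.5 | 0.6 | $\theta_B$ | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\rho_-(\theta)$ | 1.582 | 1.583 | 1.588 | 1.618 | 1.684 | 1.776 | 1.881 | 2 |
| $\rho_+(\theta)$ | 1.582 | 1.585 | 1.607 | 1.623 | 1.684 | 1.776 | 1.881 | 2 |

TABLE 1: The smallest and largest large-market ratio for a given largest share, rounded to three decimals.

For equal shares, Theorem 1 gives

$$\rho\Big(\frac1k,\dots,\frac1k\Big)=\begin{cases}2,&k=1,\\ L(0,\tfrac12)=1+e^{-1/2},&k=2,\\ e/(e-1),&k\ge3.\end{cases}$$

The second level brings most of the possible improvement, and the third brings the rest. More levels do not improve the worst case.

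## 7 Conclusion

With known costs in large markets, the factor 2 of [1] is tight only when one level holds asymptotically all the optimal tasks. The ratio reaches its minimum e/(e−1) exactly when the largest share is at most (e−2)/(e−1). For a largest share θ, the best guarantee that depends only on θ is $\rho_+(\theta)$.

Two questions remain. For $k\ge3$, $\theta_A<\theta_1<\theta_B$ and $\theta_2>e/(3e+1)$, we have in general only placed the ratio of an individual share vector between the two curves. We have also not studied how quickly the unequal budget assignments can be learned from users' responses.
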